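# The Undecidability of DAG Equivalence in the Presence of Latent Variables on a Space-Time Lattice

Claude

*Autonomous unpublished manuscript*

Say that two directed acyclic graphs (DAGs) with the same observed variables are **conditional independence equivalent** if they have the same d-separation relations once their latent variables are marginalized and their selection variables are conditioned on. For finite DAGs, Spirtes and Richardson (1997) characterized this equivalence by three graphical conditions and described a polynomial time test. We ask whether such a test exists for DAGs that repeat one finite pattern of edges at every point of a space-time lattice. We will show that with one dimension of space and one of time there is no algorithm at all. This holds even if only two variables are observed at each point, all edges are local, and there is no selection bias. It also holds when the first two of the three conditions are known to be satisfied, so that only the discriminating paths remain to be compared. We will determine the exact degree of unsolvability, and show that the problem becomes decidable if either space or the latent variables are removed.

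For finite graphs, the test has since been developed by Ali et al. (2009), Hu and Evans (2020), and Wienöbst et al. (2022). For time series, Gerhardus (2024) studies the ancestral graphs of finite windows, and Gerhardus et al. (2023) show how to compute them. Jahn et al. (2025) bound the window needed to decide whether a causal effect is identifiable. Aghamov et al. (2025) place temporal properties of d-separation in PSPACE and prove them NP-hard and coNP-hard. Their use of periodic ancestor relations to switch colliders on and off is the closest precedent for our construction. Equivalence itself is known to be coNP-hard for certain local independence graphs, which use a different separation criterion (Mogensen and Hansen 2022, Mogensen 2023). All of these problems are decidable.

## Lattice DAGs

Let ℕ = {0,1,2,…}. A **lattice DAG** of dimension d is specified by finitely many **fields**, each labeled observed, latent or selection, and finitely many **rules**. A field P has a vertex $P_z$ for each z ∈ ℤ^d. A rule P → P′ with **lag** δ ∈ ℕ^d supplies all the edges $P_z \to P'_{z+\delta}$. The rules of lag zero must not form a cycle.

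The DAG is **nearest neighbor** if every lag is zero or a unit vector. For d = 2, read $z_1+z_2$ as time and $z_1-z_2$ as location. A unit lag then leads to an adjacent location one time step later.

Paths are finite, and d-separation has its usual definition. Let **S** be the set of selection vertices. A set **Z** of observed vertices **separates** two other observed vertices if they are d-separated given **Z** ∪ **S**. Two lattice DAGs with the same observed fields are **equivalent** if every finite **Z** separates the same pairs in both. They are **strongly equivalent** if this is also true of every infinite **Z**.

A **window** W is the set of observed vertices whose positions lie in a finite box. Write MAG(G,W) for the mixed ancestral graph of G when only W is observed. Two vertices are adjacent in it if no subset of W separates them. The edge between A and B has an arrowhead at A if A is an ancestor of neither B nor **S**. It is written A → B if A is an ancestor of B but not of **S**.

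A path ⟨A, V₁, …, V_k, B, B′⟩ with k ≥ 1 is a **discriminating path** for B if A is not adjacent to B′, and each V_j is a collider on the path and a parent of B′. Two MAGs have the **same basic colliders** if:

(i) they have the same adjacencies;

(ii) they have the same unshielded colliders;

(iii) on every path that is discriminating for a vertex B in both, B is a collider in both or in neither.

Theorem 1 of Spirtes and Richardson (1997) states that two finite DAGs with latent and selection variables are conditional independence equivalent exactly when their MAGs have the same basic colliders. Consequently, two lattice DAGs are equivalent exactly when their MAGs have the same basic colliders in every window.

Recall that a $\Pi^0_1$-complete problem is as hard as deciding whether a program never halts. A $\Pi^0_2$-complete problem is as hard as deciding whether it halts on every input.

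**Theorem 1:** For each d ≥ 2, equivalence of lattice DAGs of dimension d is $\Pi^0_1$-complete, and strong equivalence is $\Pi^0_2$-complete. Both lower bounds hold for nearest neighbor DAGs with two observed fields and no selection, with one of the two DAGs fixed. For these DAGs, no computable function of an inequivalent pair bounds the size of the smallest conditioning set on which they disagree.

Thus for d ≥ 2 no computable finite summary identifies the equivalence class of a lattice DAG. Nor is there an effectively enumerable set of equivalence preserving moves that connects all equivalent DAGs, like those found for finite graphs by Chickering (1995) and Zhang and Spirtes (2005). Either would make equivalence recursively enumerable.

The next theorem shows that the difficulty is already present in condition (iii), that it affects causal conclusions, and that it does not require latent variables with dynamics of their own.

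**Theorem 2:** The following are undecidable for lattice DAGs of dimension 2 without selection.

(a) Equivalence of two nearest neighbor DAGs with two observed fields, given that their MAGs satisfy (i) and (ii) in every window.

(b) Given a nearest neighbor DAG G with two observed fields, and observed vertices A and B, whether A is an ancestor of B in every lattice DAG equivalent to G.

(c) Equivalence, and also strong equivalence, of DAGs with five observed fields and arbitrary lags in which every latent vertex has no parents and two children.

Some neighboring problems are decidable.

**Theorem 3:** For lattice DAGs, with selection fields allowed:

(a) In every dimension, it is decidable whether a given finite set separates two given vertices.

(b) In dimension 1, equivalence and strong equivalence are decidable.

(c) In every dimension, if there are no latent fields, the two equivalences coincide and can be decided in polynomial time.

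Part (a) extends to all dimensions a result that Gerhardus et al. (2023) proved for time series. Parts (b) and (c) are short consequences of known theorems, and are included to locate the boundary. We do not know whether equivalence is decidable for a single observed field when d ≥ 2.

The lower bounds rest on one observation. Suppose X ↔ C₁ ↔ C₂ ↔ ⋯, and every C_j is a parent of Y. To separate X from Y one must condition on C₁. That activates a collider, so one must also condition on C₂, and so on. We arrange for this chain to trace a computation.

## Appendix

The **family** of a vertex consists of the vertex and its parents. An(**T**) is the set of ancestors of **T**, including **T**. The **moral graph** of an ancestral set joins any two vertices that lie in the family of one of its members.

The **projection** of a DAG without selection is a graph on its observed vertices. It contains A → B if there is a directed path from A to B whose interior is latent. It contains A ↔ B, for A ≠ B, if some latent vertex has such paths to both A and B. A walk, which may repeat vertices and edges, is **active** given **Z** if every occurrence of a collider is in **Z** and every other interior occurrence is not.

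We use two standard facts.

(F1) **Z** separates A and B if and only if they are disconnected in the moral graph of An({A,B} ∪ **Z** ∪ **S**) after **Z** ∪ **S** is deleted (Lauritzen et al. 1990).

(F2) Without selection, **Z** separates A and B if and only if no walk between them in the projection is active given **Z** (Koster 2002, Richardson et al. 2023).

Both pass from finite to infinite DAGs, and to infinite **Z**. Indeed, each kind of connection holds in a DAG exactly when it holds in some finite induced subgraph. For the same reason, all sufficiently large finite induced subgraphs have the same separation and ancestor relations on a given window as the whole DAG. This justifies applying the theorem of Spirtes and Richardson to windows.

A **grid** is a set (a + pℕ) × (b + qℕ), where a, b ∈ ℤ and p, q ∈ ℕ. Its **base** is (a,b), and its **periods** are the nonzero vectors among (p,0) and (0,q). A **region** is a finite union of grids. The difference of two regions is a region that can be computed from them. To see this, split each coordinate into finitely many single values and finitely many progressions with a common period.

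A **maze** (Δ,R) consists of a finite set Δ ⊂ ℤ² ∖ {0} and a region R ⊆ ℕ², whose points are called **cells**. Two points of ℤ² are **neighbors** if their difference is in Δ or −Δ. For x ∉ R, let D(x) be the set of cells that can be reached from x by repeatedly stepping to a neighboring cell.

Fix a universal register machine with s registers (Minsky 1967). Its instructions are increment, decrement with a branch on zero, accept, and reject. Started with i in the first register and n in the second, it clears the other registers. It then accepts, rejects or runs forever, as the i-th Turing machine does on input n.

An integer N ≥ 1 specifies the starting contents: register j holds the exponent in N of the j-th prime $p_j$. Call N **accepted** or **rejected** according to the outcome. No decidable set contains all accepted integers and no rejected one, and the set of rejected integers is undecidable (Rogers 1967).

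The first lemma combines three known devices. These are Minsky's simulation by two counters, the observation of Post (1947) that the steps of a deterministic machine may be treated as undirected, and sets with distinct differences as in Erdős and Turán (1941).

**Lemma 1:** There are a maze (Δ,R), a cell y, a grid R₀ ⊆ R and an integer M ≥ 1 with the following properties. For N ≥ 1, put $x_N = (MN,0)$ and $D_N = D(x_N)$.

(a) $x_N$ is not a cell and has exactly one neighboring cell $c_N$. The cell $c_N$ is not in R₀, and has a neighboring cell.

(b) $y \in D_N$ if and only if N is accepted.

(c) $D_N$ is finite if and only if N is rejected, and $D_N$ meets R₀ if and only if N is rejected. Its size is at least the number of instructions executed from N.

(d) Each member of R₀ has only one neighboring cell. It lies on the line segment between two cells outside R₀, both of which can be reached from it through cells.

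Proof. We first describe a walker with finitely many states and a position z ∈ ℕ². Each **move** has a source state, a target state, a grid of positions at which it is allowed, and a step that it adds to the position. Moves with the same source will have disjoint grids.

Fix a prime $\pi > p_s$. Each branch of an increment or decrement instruction on register j can be carried out by multiplying the encoding integer by a ratio g/h with g > h. For an increment use $p_j/1$. For a decrement use $\pi/p_j$ if $p_j$ divides the integer, and π/1 otherwise.

Give each instruction a state. For a branch from instruction ℓ to instruction ℓ′, add new states α and β and the following moves.

| Move | Allowed when | Step |
|---|---|---|
| ℓ to α | z₂ = 0, and z₁ mod $p_j$ selects this branch (one move per residue) | (0,0) |
| α to α | z₁ ≥ h | (−h,g) |
| α to β | z₁ = 0 | (0,0) |
| β to β | z₂ ≥ 1 | (1,−1) |
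| β to ℓ′ | z₂ = 0 | (0,0) |

These moves take the walker from state ℓ at (N,0) to state ℓ′ at (Ng/h,0).

In the accept state, the walker takes the step (−1,0) if z₁ ≥ 1, and the step (0,−1) if z₁ = 0 and z₂ ≥ 1. At the origin it makes a last move, with step zero, to a state that has no moves. From the reject state it makes three successive moves through new states and then stops. These three moves have step zero and are allowed everywhere.

Finally, redirect each move from a state to itself through a new state. The return move from the new state has step zero and is allowed everywhere. Now no move can follow itself.

A **configuration** is a move together with a position at which it is allowed. Each configuration has at most one successor. Hence two configurations are connected in the undirected successor graph if and only if their forward runs merge. Consider the component containing the run from the first instruction at (N,0). There are three cases.

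If the machine runs forever, the encoding integer keeps increasing. The component is then infinite, and all its members have successors.

If N is accepted, the only member without a successor is the last accepting move at the origin. The component is infinite, since the accept state leads there from every position.

If N is rejected, every member leads to one occurrence of the third rejecting move. None of these runs uses a move of the accepting phase, so z₁ + z₂ never decreases along them. The component is therefore finite.

It remains to place the configurations in the plane. Number the moves 1, …, k−1, giving the third rejecting move a number between those of the first two. Let $\delta_a$ be the step of move a. Say that b **may follow** a if the source of b is the target of a. Put $\delta_0 = 0$, and say that the moves out of the first instruction may follow 0. Set

$$r_a = a + 2ka^2,\qquad M = 4k^3,\qquad \iota(a,z) = Mz + (r_a,0).$$

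Since $0 \le r_a < M/2$, a difference $r_b - r_a$ is determined by its residue modulo M. Its residue modulo 2k determines b − a. When b ≠ a, the difference then determines b + a as well. So the differences with b ≠ a are distinct and nonzero modulo M. Let

$$\Delta = \{M\delta_a + (r_b - r_a,0) : b \text{ may follow } a\}.$$

Then ι is injective, and ι(b,z′) − ι(a,z) ∈ Δ if and only if b may follow a and $z' = z + \delta_a$.

Let R be the image of the set of configurations. The neighbor relation on R is exactly the undirected successor relation. The point $x_N = \iota(0,(N,0))$ is not a cell, and its only neighboring cell is the first configuration of the run from N. Let y be the image of the last accepting move at the origin, and let R₀ be the image of all occurrences of the third rejecting move. This gives (a), (b) and (c). The three rejecting moves occur at the same position and $r_a$ increases with a, which gives (d). ∴

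From now on Δ, R, y, R₀ and M are fixed.

**Lemma 2:** From regions R₁ ⊆ ℕ² and J ⊆ ℤ² one can compute a nearest neighbor lattice DAG G(R₁,J), with observed fields C and Y and no selection, whose projection has exactly these edges:

- $C_z \leftrightarrow C_{z'}$ when z and z′ are neighbors;
- $C_{u-z} \to Y_u$ when z ∈ R₁;
- $C_{u-z} \leftrightarrow Y_u$ when z ∈ J;
- $Y_u \leftrightarrow Y_{u'}$ when u ≠ u′.

Proof. All fields added below are new and latent. For each δ ∈ Δ, add a field with two rules into C whose lags differ by δ.

For each grid of R₁ or J, add a field K. Give it a rule K → K for each period of the grid, with that period as lag, and a rule K → Y of lag zero. If the grid belongs to R₁ and has base b, add C → K with lag b. If it belongs to J and has base b, choose m ∈ ℕ² with b + m ∈ ℕ². Then add a field V, with V → C of lag m and V → K of lag b + m.

Add a field F, with rules F → F of lags (1,0) and (0,1) and a rule F → Y of lag zero. Any two Y-vertices now have a common ancestor in F, and the projection is as stated. Replacing each longer lag by a chain of unit lags through new latent fields leaves the projection unchanged. ∴

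More generally, say that a lattice DAG without selection **carries** (R₁,J) if it has observed fields C and Y, possibly among others, and its projection satisfies the following conditions.

1. No directed edge enters a C-vertex or leaves a Y-vertex.
2. $C_{u-z}$ is an ancestor of $Y_u$ if and only if z ∈ R₁.
3. The bidirected edges at C-vertices are exactly those listed in Lemma 2.

When discussing Y₀, we identify a point z with the vertex $C_{-z}$. In Lemmas 3 and 4 the DAG carries (R₁,J), x is a point outside R₁, and D(x) is formed in the maze (Δ,R₁).

**Lemma 3:** If J is disjoint from {x} ∪ D(x), then D(x) separates x and Y₀.

Proof. Suppose that a walk from x to Y₀ is active given D(x). Let A be its first vertex after the start that is outside D(x). The vertices between the start and A are colliders, and no directed edge enters a C-vertex. So the edge leading to A is either a directed edge out of x or a bidirected edge.

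In the first case A is not an ancestor of Y₀, because x is not. In the second case there are two possibilities. If A is a C-vertex, it is not a cell, since otherwise it would be in D(x). If A is a Y-vertex, it is not Y₀, by the hypothesis on J.

Thus the walk arrives with an arrowhead at a vertex that is outside D(x) and is not an ancestor of Y₀. It can continue only along a directed edge out of that vertex. No directed edge enters D(x), so the same is true at every later vertex. Hence the walk never reaches Y₀, which is a contradiction. ∴

**Lemma 4:** Let **Z** be any set of observed vertices. Suppose either that D(x) meets J, or that D(x) is not contained in **Z** and every cell is a parent of Y₀ in the projection. Then there is a walk between x and Y₀ that is active given **Z** and has arrowheads at both ends.

Proof. Choose a bidirected path from x through cells. In the first case let it end in J, and in the second case let it end outside **Z**. Follow this path, passing through each cell in **Z** as a collider.

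At a cell outside **Z**, turn onto a shortest directed path to Y₀. If the interior of that path avoids **Z**, follow it to Y₀ and stop. Otherwise follow it to its first member of **Z**, return along the same edges, and resume the bidirected path. The turning point is a collider in **Z**. All other occurrences on the detour, including both occurrences of the cell, are non-colliders outside **Z**.

In the second case, the first cell outside **Z** takes the walk directly to Y₀. In the first case, if the walk has not already stopped, finish with the bidirected edge from the last cell to Y₀. ∴

Such a walk can replace an edge x ↔ Y₀ on any active walk, because it has the same marks at its ends. By translation, the corresponding statement holds for each edge $C_{u-x} \leftrightarrow Y_u$.

Fix a translate Q of ℕ² that contains R and all neighbors of members of R.

**Lemma 5:** Let R₁ ⊆ R and J be disjoint regions whose union is Q or $Q \setminus \{x_N\}$. For every window W, the following hold for the vertices of MAG(G(R₁,J),W).

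(a) Any two Y-vertices are adjacent. Two C-vertices are adjacent if and only if their positions are neighbors.

(b) $C_{u-z}$ and $Y_u$ are adjacent if z ∈ R₁ ∪ J, and are not adjacent if z ∉ Q.

(c) Suppose $x_N \notin J$, and form $D(x_N)$ in the maze (Δ,R₁). Then $C_{u-x_N}$ and $Y_u$ are not adjacent if and only if W contains $C_{u-z}$ for every $z \in D(x_N)$.

(d) The edges $C_{u-z} \to Y_u$ with z ∈ R₁ are directed, and all other edges are bidirected.

Proof. Vertices joined in the projection cannot be separated. Consider a walk that is active given the empty set. It has no collider, so it has no interior Y-vertex. Between two C-vertices it is therefore a single edge. Between a C-vertex and $Y_u$, it is a single edge or a bidirected edge followed by a directed edge. This proves (a) and (b).

For (c), take u = 0. If W contains $D(x_N)$, Lemma 3 supplies a separating set. If it does not, Lemma 4 shows that no subset of W separates the pair. Part (d) records the ancestor relations. ∴

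The next lemma uses the familiar description of the components of a periodic graph by cosets (see Cohen and Megiddo 1991). Call a set or relation of vertices **definable** if, for each choice of fields, its positions are definable in Presburger arithmetic. That theory is decidable.

**Lemma 6:** Given a lattice DAG, observed vertices A and B, and a finite set **Z**, it is decidable whether **Z** separates A and B.

Proof. Put **T** = {A,B} ∪ **Z**. Let H be the moral graph of An(**T** ∪ **S**) with **Z** ∪ **S** deleted. The sequences of rules leading from one field to another form a regular language. By Parikh's theorem (1966), a formula for the ancestor relation can be computed. Hence so can formulas for the vertices and edges of H.

Run two searches in parallel. The first looks for a path from A to B in H. The second looks for a formula defining a set that contains A, omits B, and is closed under the edges of H. Each candidate can be checked. By (F1), it is enough to show that the component of A in H is definable, for then one search must succeed.

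The set Σ = An(**S**) is a union of whole fields. Let H₀ be its moral graph with **S** deleted. This graph is invariant under translation. For a field P of H₀, the vectors λ such that P₀ is connected to $P_\lambda$ form a subgroup Λ of ℤ^d. The offsets at which P is connected to any other field form a coset of Λ or the empty set. So connection in H₀ is definable.

Deleting **Z** affects only finitely many components of H₀. If such a component meets P, it does so in a coset of Λ, which a basis of Λ identifies with some ℤ^r. For each basis vector λ, fix a path from P₀ to $P_\lambda$. Only finitely many translates of these paths meet **Z**. Hence all but finitely many unit edges of this copy of ℤ^r join vertices that remain connected in H₀ − **Z**.

Removing finitely many unit edges from ℤ^r leaves finitely many pieces, each of which is finite, cofinite or a half-line. The affected components therefore split into finitely many definable components. So connection in H₀ − **Z** is definable.

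Every other vertex and edge of H lies in the family of a member of **E** = An(**T**) ∖ Σ. Choose a finite box containing **T**. Lags are nonnegative, so a member of **E** outside the box has some coordinate below the range of the box. The same is then true of all its ancestors. Moreover, it is an ancestor of one of the finitely many V ∈ **E** that lie outside the box and have a child inside it.

For each such V, take the union of the families of the members of An(V) ∖ Σ, and delete **S**. The result is definable, avoids **Z**, and is connected in H. Also take the family of each member of **E** inside the box, with **Z** ∪ **S** deleted. We now have finitely many definable connected sets that cover the remaining vertices and edges of H.

The component of A is either a component of H₀ − **Z**, or the union of some of these sets with all components of H₀ − **Z** that meet them. In either case it is definable. ∴

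For the last lemma, consider DAGs with no latent vertices, and again put Σ = An(**S**). Two observed vertices are **linked** if they are adjacent or have a common child in Σ. A **vee** is a triple A → V ← B of observed vertices in which A and B are not linked.

**Lemma 7:** If two lattice DAGs without latent fields are equivalent, they have the same linked pairs and vees. If they have the same observed fields, linked pairs and vees, they are strongly equivalent.

Proof. We use (F1) throughout. Linked vertices cannot be separated. If A and B are not linked, they are not adjacent in the moral graph of An({A,B} ∪ **S**), because a common child cannot be an ancestor of either. The finitely many observed vertices adjacent to A in that graph then separate them.

Suppose in addition that V is linked to both. If the triple is a vee, V is in no separating set. Otherwise V is in Σ or is a parent of A or B, and so V is in every separating set. Thus the finite separations determine the linked pairs and the vees.

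For the second claim, let **U** be a finite set of observed vertices of G, and define a finite DAG $G_U$ as follows. Keep the edges within **U** whose heads are outside Σ. Give a new selection child to each vertex of **U** ∩ Σ, and a new common selection child to each linked pair in **U** ∩ Σ.

The linked pairs and vees of $G_U$ are those of G that lie in **U**. By the argument just given, they are the adjacencies and unshielded colliders of its MAG. That MAG has no bidirected edge, so no path in it discriminates a collider. By the theorem of Spirtes and Richardson, the two lattice DAGs yield equivalent DAGs $G_U$ for every **U**.

Now let **Z** be arbitrary, and put **T** = {A,B} ∪ **Z**. With **S** deleted, the moral graph of An(**T** ∪ **S**) joins the linked pairs in Σ and the pairs within families of members of An(**T**) ∖ Σ. It is the increasing union of the corresponding graphs for $G_U$ and **T** ∩ **U**. Hence A and B are connected given **Z** in G if and only if they are connected given **Z** ∩ **U** in some $G_U$. This proves strong equivalence. ∴

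**Theorem 1:** For each d ≥ 2, equivalence of lattice DAGs of dimension d is $\Pi^0_1$-complete, and strong equivalence is $\Pi^0_2$-complete. Both lower bounds hold for nearest neighbor DAGs with two observed fields and no selection, with one of the two DAGs fixed. For these DAGs, no computable function of an inequivalent pair bounds the size of the smallest conditioning set on which they disagree.

Proof. Equivalence is in $\Pi^0_1$ by Lemma 6.

For strong equivalence, fix A and B. A d-connecting path, together with directed paths that activate its colliders, requires finitely many vertices to be in **Z** and finitely many to be outside it. So the sets **Z** that connect A and B form an effectively enumerable union of cylinders in Cantor space. By compactness, one such union is contained in another if and only if each cylinder of the first is covered by finitely many cylinders of the second. A proposed finite cover can be checked. Hence strong equivalence is in $\Pi^0_2$.

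For the lower bounds we may take d = 2, since padding the lags with zeros produces disjoint copies of the same DAG. Let

$$G = G(R,\{y\}),\qquad G_i = G\big(R,\ \{y\} \cup \{x_N : N \text{ is an odd multiple of } 2^i\}\big).$$

The added points form a grid, so $G_i$ can be computed from i. The odd multiples of $2^i$ run the i-th Turing machine, and every input occurs among them. Let N range over these integers. The projection of $G_i$ is that of G together with the edges $C_{u-x_N} \leftrightarrow Y_u$.

Suppose some N is not accepted. By Lemmas 1 and 3, $D_N$ separates $x_N$ and Y₀ in G. It does not do so in $G_i$, where they are joined by an edge. So the DAGs are not strongly equivalent. If N is rejected, $D_N$ is finite, and they are not equivalent.

Suppose no N is rejected. Then every $D_N$ is infinite, so no finite **Z** contains a translate of it. By Lemma 4, each added edge on a walk active given **Z** can be replaced by a walk in the projection of G. So the DAGs are equivalent. If every N is accepted, then every $D_N$ contains y, and Lemma 4 permits the replacement for every **Z**. So the DAGs are strongly equivalent.

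Thus $G_i$ is equivalent to G if and only if machine i rejects no input. It is strongly equivalent to G if and only if machine i accepts every input. These properties of i are $\Pi^0_1$-complete and $\Pi^0_2$-complete respectively (Rogers 1967).

Finally, compare G with $G(R,\{y,x_N\})$. If N is rejected they are inequivalent, but by Lemma 4 they agree on every set with fewer than $|D_N|$ members. A computable bound on the smallest distinguishing set would therefore bound the running time from every rejected N, by Lemma 1(c). That would make rejection decidable. ∴

**Proof of Theorem 2.** For a region R₁ ⊆ R, let

$$G_N(R_1) = G\big(R_1,\ Q \setminus (R_1 \cup \{x_N\})\big).$$

(a) Compare $G_N(R)$ with $G_N(R \setminus R_0)$. By Lemma 1(a) and (d), the sets of cells reached from $x_N$ in the two mazes are $D_N$ and $D_N \setminus R_0$. By Lemma 1(d), any box that contains the second set also contains the first. So by Lemma 5 the two MAGs have the same adjacencies in every window.

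Their marks differ only at $C_{u-b}$, on its edge to $Y_u$, for b ∈ R₀. Every neighbor of b is in $Q \setminus \{x_N\}$. Hence every vertex other than $Y_u$ that is adjacent to $C_{u-b}$ is also adjacent to $Y_u$. The affected triples are thus all shielded, and (i) and (ii) hold in every window.

If N is rejected, the finite set $D_N$ separates $x_N$ and Y₀ in $G_N(R)$, by Lemma 3. It also contains some b ∈ R₀. In the projection of the other DAG there is a path $x_N$ ↔ ⋯ ↔ b ↔ Y₀ whose interior lies in $D_N$. This path is active given $D_N$, so the DAGs are inequivalent.

Conversely, suppose that they are inequivalent. Then (iii) fails in some window, on a discriminating path ⟨A, V₁, …, V_k, B, B′⟩. Since B′ has a parent it is a Y-vertex, and after a translation it is Y₀. Each V_j is a parent of Y₀, and so is a cell. The collider status of B differs between the two MAGs, so B ∈ R₀.

The vertex A is adjacent to V₁ but not to Y₀. By Lemma 5 it must be $x_N$. Consecutive C-vertices on the path are neighbors, so $D_N$ meets R₀ and N is rejected. Hence the DAGs are equivalent if and only if N is not rejected.

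(b) Ask whether $c_N$ is an ancestor of Y₀ in every lattice DAG equivalent to $G_N(R)$.

Suppose N is rejected. Take a window containing $x_N$, Y₀ and $D_N$, and let c be a cell neighboring $c_N$. By Lemmas 1 and 5, $c_N$ is an unshielded collider between $x_N$ and c, and an unshielded non-collider between $x_N$ and Y₀. The same holds in the MAG of any equivalent DAG. The collider shows that $c_N$ is not an ancestor of $x_N$ or of a selection vertex. The non-collider then shows that it is an ancestor of Y₀.

Suppose N is not rejected, so that $D_N$ is infinite. By Lemma 5, the MAGs of $G_N(R)$ and G(∅,Q) have the same adjacencies in every window. Their marks differ only at $C_{u-z}$, on its edge to $Y_u$, for z ∈ R. The affected triples are shielded, because Q contains all neighbors of cells. The MAGs of G(∅,Q) have no directed edges, and hence no discriminating paths. So the two DAGs are equivalent, and in G(∅,Q) no observed vertex is an ancestor of another. The answer is therefore yes exactly when N is rejected.

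(c) Subdivide the grids of R so that all their periods are among (m,0) and (0,m), for one integer m. Take observed fields C, Y, K₁, K₂ and K₃. Give K₁ a rule to itself of lag (m,0), give K₂ one of lag (0,m), and give K₃ both. Add a rule of lag zero from each of them to Y.

For each grid, add a rule from C whose lag is the base of the grid. It leads to the field among K₁, K₂, K₃ that has the periods of the grid, or directly to Y if the grid is a single point.

For each δ ∈ Δ, add a latent field with two rules into C whose lags differ by δ. Add one more latent field, with a rule into C of lag zero and a rule into Y of lag y. The resulting DAG carries (R,{y}). Form a second DAG by adding a latent field with a rule into C of lag zero and a rule into Y of lag $x_N$. In both DAGs every latent vertex has no parents and two children.

If N is accepted, the two DAGs are strongly equivalent by Lemma 4. If N is rejected, they are inequivalent by Lemma 3. A decision procedure for either equivalence would therefore give a decidable set containing all accepted integers and no rejected one, which is impossible. ∴

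**Proof of Theorem 3.** Part (a) is Lemma 6.

For (b), a set of vertices is a finite tuple of subsets of ℤ. Ancestry, connection in a moral graph, and finiteness can all be expressed in the monadic second order theory of (ℤ,<). By (F1), so can both equivalences. That theory is decidable, by the theorem of Büchi (1962).

For (c), the fields that make up Σ are found by a search in the finite graph of rules. Up to translation, each linked pair and each vee arises from at most two rules. They can therefore be listed and compared in polynomial time, and Lemma 7 applies. ∴
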